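# Turnpikes for Pieces That Separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benjamin (1990) showed that a collection of pieces can cross $\mathbf Z^m$ at nearly minimum cost by repeating at most $m$ patterns, provided that finitely many configurations suffice. We remove this proviso for local, translation-invariant rules that have positive integer costs and permit any maneuver at linear cost. On the line, some exactly optimal trajectory spends all but boundedly many moves on boundedly many legs, in each of which a group of pieces repeats a pattern from a fixed list. In any dimension the same holds up to an additive constant, if the pieces need never form more than two clusters. It can fail for three pieces in $\mathbf Z^3$. If $q\ge2$ clusters suffice, the optimal cost over distance $d$ is within $O(d^{1-1/(q-1)})$ of its linear asymptote. This exponent is best possible for every $q\ge3$ when $m\ge22$.

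---

Suppose that $p$ pieces must be moved to a distant part of $\mathbf Z^m$ as cheaply as possible. The turnpike theorem of Benjamin (1990, Theorem 2) says that one can come within a constant of the optimum by repeating at most $m$ patterns of movement. Its principal hypothesis is *finiteness*: nothing is lost by using only finitely many configurations, so that the pieces stay close together. Benjamin asked when this hypothesis holds, and when an exactly optimal trajectory has turnpike form.

Finiteness already fails for two pieces in the plane. Let the first piece face either east or north, and pay 1 to step forward or to turn. Let the second pay 1 to move by $(1,1)$. Any other unit shift costs 10. The pair reaches $(d,d)$ at cost $3d+O(1)$ if the first piece goes east and then north while the second follows the diagonal. If they must stay within distance $R$, a turn or an expensive shift is needed every $O(R)$ steps, and the loss is at least of order $d/R$.

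In this example each piece has turnpikes of its own. We therefore let a *pattern* be a trajectory of some group of pieces that ends in a translate of its start. A *leg* consists of consecutive repetitions of one pattern while the other pieces stand still. We speak of *turnpike trajectories* when each consists of boundedly many legs and boundedly many other moves, with patterns from a finite list. Neither the bounds nor the list may depend on the destination.

Under the assumptions of Section 1.1, which do not include finiteness, we prove the following.

1. On the line, exactly optimal turnpike trajectories exist for any number of pieces (Theorem 1).
2. In any dimension, if two clusters suffice, then turnpike trajectories using at most $m(m+1)$ patterns come within a constant of the optimum (Theorem 2). Finiteness is the case of one cluster.
3. If $q\ge2$ clusters suffice, the optimal cost is within $O(d^{1-1/(q-1)})$ of its linear asymptote. Moreover, $m$ patterns of length $O(L)$ give relative error $O(L^{-1/(q-1)})$ for $L\le d$ (Theorem 3). One may always take $q=\max(p,2)$.
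4. The exponent $1-1/(q-1)$ is attained for $q=m=3$, and for all $q\ge3$ when $m\ge22$. In these examples any fixed list of patterns, used in boundedly many legs, loses an amount proportional to $d$ (Theorem 4).

Under finiteness the problem is one of shortest paths in a periodic graph with finite quotient. Bounded-error theorems for such graphs, and for periodic metrics with compact quotient, are given by Burago (1992), Cerocchi and Sambusetti (2014) and Inoue and Nakamura (2023). They do not apply when the pieces separate, since the quotient is then unbounded. Auslander, Benjamin and Wilkerson (1993) and Miller and Benjamin (2025) determine maximum speeds for the jumping game by arguments particular to that game.

Two continuous analogues should also be mentioned. Achdou and Le Bris (2024) prove convergence for periodic control problems with defects along lower-dimensional sets. Han and Jang (2023) obtain a square-root error in slowly varying periodic media by slicing a path and applying Burago's cutting argument to each slice. Our proof of Theorem 3 uses both slicing and cutting.

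## 1. ONE-DIMENSIONAL THEORY

### 1.1. Assumptions on the Rules

We state the assumptions for general $m$, using the maximum norm throughout. A *placement* of a set $S\subseteq\{1,\dots,p\}$ puts its pieces on distinct points of $\mathbf Z^m$ and gives each a state from a fixed finite set. A *configuration* is a placement up to translation. We write $\|x-y\|$ for the largest distance between the two positions of one piece in $x$ and $y$.

For each $S$, the rules list finitely many legal moves from each placement of $S$, with the other pieces off the board. We assume the following for some integer $M$.

**Homogeneity.** A translate of a legal move is legal and has the same cost.

**Bounded Moves.** A move has an integer cost between 1 and $M$, and displaces each piece by at most $M$.

**Locality.** Suppose that $S$ is divided into groups $A$ and $B$ more than $M$ apart. Then the legal moves of $S$ are exactly those of $A$ alone and those of $B$ alone, at the same costs.

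**Brute Force Ability.** Any placement $x$ of $S$ can be changed into any other placement $y$ of $S$ at cost at most $M(1+\|x-y\|)$.

Fix placements $\mathscr O$ and $\mathscr D$ of all the pieces. Let $c^*(b)$ be the minimum cost of moving from $\mathscr O$ to $\mathscr D+b$, where $b\in\mathbf Z^m$. The letter $C$ and the word "bounded" refer to constants that depend only on the rules, $\mathscr O$ and $\mathscr D$.

Join two pieces when they are at most $M$ apart, and call the resulting components *clusters*. By locality, every move is made by one cluster. We say that *$q$ clusters suffice* if, for every $b$, some trajectory from $\mathscr O$ to $\mathscr D+b$ costs at most $c^*(b)+M$ and never has more than $q$ clusters.

**Remarks**

- All these properties survive an increase of $M$. Clearly $p$ clusters always suffice. Under finiteness, one cluster suffices once $M$ is large.
- Any system satisfying the hypotheses of Benjamin's Theorem 2, with positive move costs, is an instance with $p=1$. Regard the whole formation as one piece whose state is its configuration.
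- Indistinguishable pieces are handled by labeling them and minimizing over the labelings of $\mathscr D$.

### 1.2. Walks in Finite Graphs

The following fact is essentially known. See Chrétienne (1984) for one dimension, and To (2010) for the reduction to a short walk.

**Claim 1.** *Let each arc of a finite digraph have a nonnegative integer cost and a progress in $\mathbf Z^m$. Among the walks with given ends and given total progress, if there are any, some cheapest one consists of at most $m$ repeated simple cycles and a number of other arcs bounded in terms of the graph.*

**Proof.** Cut a cheapest walk at its first visit to each node, and delete simple cycles from each part until a path remains. This leaves a bounded walk $W_0$ that visits the same nodes. Simple cycles on these nodes can be spliced into $W_0$ with arbitrary multiplicities. Choosing the multiplicities optimally is an integer program $\min\{cx:Ax=b',\ x\ge0\}$ with $m$ rows.

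If the entries of $A$ are at most $\Delta$ in absolute value, every optimal vertex of the linear relaxation lies within $\ell_1$-distance $m(2m\Delta+1)^m$ of an optimal integer solution (Eisenbrand and Weismantel 2019). A vertex has at most $m$ nonzero entries, so the other multiplicities have a bounded sum. ∎

### 1.3. The Crossing Graph

Let $m=1$. In place of a graph of configurations, we use a graph of crossing sequences, as in the theory of one-tape machines (Hennie 1965).

Give each move a *window*: the $w=(p+1)M+1$ consecutive points beginning $M$ to the left of the moving cluster. The move rewrites the contents of its window. By locality, it is legal in any placement that shows the required contents there.

By symmetry we consider only $b>0$. After changing $b$ by a constant, we may suppose that $\mathscr O$ lies in $(-\infty,0]$ and $\mathscr D$ in $[1,\infty)$. Write $b=kw+r$ with $0\le r<w$, and fix $r$. Cut the line just after each of $0,w,\dots,kw$. This divides it into $k$ blocks and two half-lines, which we call *regions*. A window straddles at most one cut.

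The *crossing sequence* of a cut lists, in order, the moves whose windows straddle it. The *history* of a region lists the moves whose windows meet it. Call a proposed history *consistent* if it leads from the initial to the final contents of the region, and each move finds the contents it requires on the points of that region. The blocks begin and end empty.

The *crossing graph* has a source, a sink, and a node for each crossing sequence up to translation. Each consistent history of a block is an arc of progress 1 from its left crossing sequence to its right one. Consistent histories of the half-lines are arcs of progress 0 leaving the source or entering the sink. The cost of an arc counts its straddling moves once and its other moves twice. The graph is infinite, but only finitely many arcs cost less than any given amount.

A trajectory yields a source–sink walk of progress $k$ and twice its cost. Conversely, given such a walk, merge its histories from left to right into a single list. This is possible because each new history shares only its left crossing sequence with the earlier ones. Any order of the moves that respects all the histories is a legal trajectory from $\mathscr O$ to $\mathscr D+b$.

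**Theorem 1 (Exact Turnpikes on the Line).** *Under the assumptions of Section 1.1, if $m=1$, then $c^*(b)$ is attained for every $b$ by a turnpike trajectory.*

**Proof.** Discard the arcs that lie on no source–sink walk. We first observe:

> $(*)$ For each $K$, only finitely many simple cycles and simple source–sink paths have mean arc cost at most $K$.

Indeed, at least half the arcs of such a cycle or path cost at most $2K$, and these arcs are distinct. This bounds its length, and hence its cost.

By brute force ability, optimal walks have bounded mean cost. By $(*)$, the long ones contain cycles, and the least mean cost $\mu$ of a simple cycle is attained. Define the *excess* of a walk as its cost minus $\mu$ times its number of arcs. Cycles have nonnegative excess, and by $(*)$ simple source–sink paths have excess at least $-C$.

Repeating a cycle of mean $\mu$ gives source–sink walks of bounded excess for all $k$ in an arithmetic progression. Brute force extends this to all $k$. Thus, when an optimal walk is decomposed into a simple path and simple cycles, every part has bounded excess. By $(*)$, all optimal walks lie in one finite subgraph. By Claim 1, some optimal walk consists of one repeated simple cycle and boundedly many other arcs.

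This solution is periodic in space, and it remains to schedule it in time. Merge the histories along the cycle into one list $\Lambda$. It contains the left crossing sequence $\lambda_1,\dots,\lambda_n$ and its translate $\rho_1,\dots,\rho_n$ on the right. Here $n\ge1$, because the pieces cross every cut.

Assign increasing real times to the moves of $\Lambda$. Let $F$ be the increasing piecewise linear map that takes the time of each $\lambda_t$ to the time of $\rho_t$, interpolates between these values, and has slope 1 outside them. It has finitely many fixed points, and none is the time of a $\lambda_t$ or a $\rho_t$. Perturb the other times so that they are not fixed either.

In the $i$th copy of $\Lambda$, schedule a move of time $s$ at time $F^i(s)$, breaking ties from left to right. Adjacent copies agree on their shared moves, and the order within each copy is preserved. Merge in the boundedly many moves from the rest of the walk. The result is an optimal trajectory.

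Let $J$ be a component of the complement of the fixed points, and take $a\in J$. The points $F^j(a)$, $j\in\mathbf Z$, cut $J$ into half-open intervals, each of which meets every orbit in $J$ once. Ignore the merged moves, and boundedly many intervals at either end of the occupied range. Consecutive intervals then contain the same list of moves, translated by the width of the cycle.

Consider the pieces that belong to the moving clusters of this list. The position and state of each, at the start of a repetition, are specified by the first move in which it takes part. They are therefore translates of its position and state one repetition earlier, so the list is a pattern. There are boundedly many components $J$, boundedly many interruptions by merged moves, and finitely many choices of $r$ and of the cycle. The trajectory therefore has turnpike form. ∎

## 2. HIGHER-DIMENSIONAL THEORY

### 2.1. Two Clusters

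We first show that two compact groups obstruct each other only slightly.

**Claim 2.** *Let $W_A$ and $W_B$ be trajectories of disjoint groups, each alone on the board and each of bounded diameter throughout. Then $A\cup B$ can execute $W_A$ followed by $W_B$, after at most one interval of each is omitted and boundedly many moves are added. The end positions change by a bounded amount.*

**Proof.** Hold $B$ at its start and follow $W_A$. Call a time *blocked* if the groups are at most $M$ apart. At an unblocked time the next move is legal, by locality. The positions at any two blocked times differ by a bounded amount, since both groups have bounded diameter. So omit everything from the first blocked time to the step after the last, and bridge the gap by brute force. Treat $W_B$ in the same way, with $A$ held at its end. ∎

Let $G_S$ be the finite graph whose nodes are the one-cluster configurations of $S$ and whose arcs are the legal moves between them. Here and below, *progress* is the displacement of the lowest-numbered piece of the group.

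Fix a constant $h_0\ge16p^2M^2$ that exceeds the diameters of $\mathscr O$ and $\mathscr D$. Suppose that a trajectory has at most two clusters and diameter greater than $h_0$ throughout. Then it has exactly two clusters $A$ and $B$, more than $4M$ apart. One move leaves them more than $M$ apart, so the partition never changes. Such a trajectory is an interleaving of a walk in $G_A$ and a walk in $G_B$.

**Theorem 2 (Two-Cluster Turnpike Theorem).** *Under the assumptions of Section 1.1, suppose that two clusters suffice. Then for every $b$ there is a turnpike trajectory of cost at most $c^*(b)+C$ that repeats at most $m(m+1)$ patterns. If one cluster suffices, $m$ patterns are enough.*

**Proof.** Take a trajectory of cost at most $c^*(b)+M$ with at most two clusters. An *excursion* is a maximal run of placements of diameter greater than $h_0$. Its *type* is the pair formed by its first and last configurations. These have diameter at most $h_0+2M$, so there are finitely many types. The type determines the partition $\{A,B\}$.

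Record how often an excursion uses each arc of $G_A$ and $G_B$. Every subset of $\mathbf N^n$ has finitely many minimal elements (Dickson 1913). Hence there is a finite set of *model* excursions, independent of $b$, such that every excursion uses each arc at least as often as some model of the same type.

The difference between the two arc counts is a nonnegative circulation, and so a sum of simple cycles of $G_A$ and $G_B$. The excursion and its model have the same end configurations. Therefore the cycles of $G_A$ and those of $G_B$ have equal total progress.

Replace each excursion by its model, translating what follows. The new trajectory has bounded diameter, so it is a walk in a fixed finite graph $G$ of configurations. Decompose it into a simple path and simple cycles. Let $b'$ be the total progress of these cycles and of the removed circulations, counting each common progress once. Then $\|b-b'\|\le C$.

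Now consider the following linear program. It has a nonnegative variable for each simple cycle of $G$ and, for each partition $\{A,B\}$, for each simple cycle of $G_A$ and of $G_B$. It minimizes total cost subject to

$$
\begin{aligned}
&\text{progress in }G_A=\text{progress in }G_B=:v_{AB}\quad\text{for each }\{A,B\},\\
&\text{progress in }G+\sum_{\{A,B\}}v_{AB}=b'.
\end{aligned}
\tag{1}
$$

We have exhibited a feasible solution of cost at most $c^*(b)+M$.

Take an optimal solution. Regard each cycle of $G$, and the whole contribution of each partition, as a single column that may be rescaled. A basic optimal solution of this $m$-row problem uses at most $m$ partitions. Restricted to those partitions, (1) has at most $m+m^2$ equations. It therefore has an optimal solution with at most $m(m+1)$ positive variables.

Round these variables down. Repeat the chosen cycles of $G$, joining them by brute force. Then, for each chosen partition, let $A$ run its cycles and afterward let $B$ run its own, using Claim 2. By (1), the two groups end a bounded distance apart. A last bounded maneuver reaches $\mathscr D+b$. All the added moves have bounded total cost.

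If one cluster suffices, there are no excursions. We may then omit the partitions, leaving only $m$ equations. ∎

### 2.2. Any Number of Clusters

Let $f(b)$ be the minimum cost from $\mathscr O$ to $\mathscr O+b$, so that $|f-c^*|\le C$. Since $f$ is subadditive, the limit

$$N(b)=\lim_{n\to\infty}f(nb)/n$$

exists and is at most $f(b)$. It extends to a convex, positively homogeneous, $M$-Lipschitz function on $\mathbf R^m$. This is the linear asymptote of the cost, and it takes the place of the value of Benjamin's linear program. Put

$$\theta_1=0,\qquad \theta_q=1-\frac1{q-1}\quad(q\ge2).$$

Then $\theta_q(2-\theta_{q-1})=1$ for $q\ge3$.

We shall need to rescale placements. An *array* assigns a point of $\mathbf R^m$ to each piece of $S$. For each array, fix a placement within distance $p$ of it. Let $c(u,v)$ be the minimum cost between the placements fixed for $u$ and $v$. Then $c$ obeys the triangle inequality, and

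$$c(u,v)\le C(1+\|u-v\|),\qquad c(u+a,v+a)\le c(u,v)+C\quad(a\in\mathbf R^m).\tag{2}$$

We identify a placement with its array, which changes minimum costs by at most $C$.

We also use a theorem of Stromquist and Woodall (1985). *Given $n$ nonatomic probability measures on an interval and $t\in[0,1]$, some union of at most $n$ subintervals has measure $t$ under all of them.*

**Claim 3.** *Suppose that a trajectory of $S$ from $x$ to $y$ has cost $\ell$ and never has more than $q$ clusters. Then for $0\le t\le1$,*

$$c(tx,ty)\le t\ell+C(1+\ell)^{\theta_q}.$$

*If $q=1$, a trajectory of bounded diameter achieves this bound.*

**Proof.** We use induction on $q$, for all $S$ at once. If $q=1$, decompose the walk in $G_S$ into a simple path and simple cycles. If a cycle occurs $n$ times, run it $\lfloor tn\rfloor$ times, and join the boundedly many runs by brute force.

Let $q\ge2$ and $h=h_0(1+\ell)^{\theta_q}$. Call a placement *wide* if its diameter exceeds $h$, and *narrow* otherwise.

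*Step 1: wide parts.* Consider a part of the trajectory from $x'$ to $y'$, of cost $\ell'$, whose interior placements are all wide. We show that

$$c(\sigma x',\sigma y')\le\sigma\ell'+Ch\qquad(0\le\sigma\le1).\tag{3}$$

By (2), we may drop its first and last moves and suppose that all its placements are wide. If $q=2$, it is an interleaving of two one-cluster trajectories. Then (3) follows from the case $q=1$ and Claim 2.

Let $q\ge3$ and write $\theta=\theta_{q-1}$. Cut the part into at most $C(1+\ell/h)$ slices, each of cost at most $h/(8pM)$. During a slice, no piece moves more than $h/(8p)$.

At the start of a slice some coordinate has range greater than $h$. Its largest gap divides $S$ into groups $A$ and $B$ at least $h/p$ apart. They remain more than $M$ apart during the slice. So the slice is an interleaving of trajectories of $A$ and $B$, of costs $\ell_A$ and $\ell_B$, each with at most $q-1$ clusters.

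By induction, the two groups can separately travel between their scaled endpoints at costs at most $\sigma\ell_A+C_1h^\theta$ and $\sigma\ell_B+C_1h^\theta$. Every position of $A$ on its new trajectory is at distance at least

$$\frac{3\sigma h}{4p}-2MC_1h^\theta-2p$$

from every position of $B$ on its own. If this exceeds $M$, the two trajectories can be run in succession. Otherwise $\sigma h\le Ch^\theta$, and brute force joins the scaled endpoints at cost at most $Ch^\theta$.

In either case the scaled slice costs at most $\sigma(\ell_A+\ell_B)+Ch^\theta$. The total error is at most $C(h^\theta+\ell h^{\theta-1})$. This is at most $Ch$, because $h^{2-\theta}\ge\ell$. This proves (3).

*Step 2: the whole trajectory.* If no placement is narrow, (3) finishes the proof. Otherwise apply (3), with $\sigma=t$, to the parts before the first and after the last narrow placement. Cut the rest at all its narrow placements into segments $1,\dots,k$, with costs $\ell_j$ and progress vectors $v_j$. We may assume $k\ge1$. Note that $\|v_j\|\le M\ell_j$.

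Let $g(a)$ be the array with every piece at $a$. A narrow placement is within $h$ of $g(a)$, where $a$ is the position of its first piece. Hence, for every $a$,

$$c\bigl(g(a),g(a+v)\bigr)\le\lambda+Ch\tag{4}$$

in each of two cases:

- $(\lambda,v)$ is the total cost and progress of a run of consecutive segments. This follows from (2).
- $(\lambda,v)=\sigma(\ell_j,v_j)$ with $0\le\sigma\le1$. This follows from (2) and (3).

Define $m+1$ positive measures on $[0,k]$, whose densities on $[j-1,j]$ are $\ell_j$ and the $m$ numbers $2M\ell_j+(v_j)_i$. Normalize them and apply the Stromquist–Woodall theorem. It gives at most $m+1$ intervals that together carry cost $t\sum\ell_j$ and progress $t\sum v_j$.

Each interval consists of a run of whole segments and at most two fractions of segments. Chaining at most $3(m+1)$ instances of (4) gives

$$c\Bigl(g(a),\,g\bigl(a+t\textstyle\sum v_j\bigr)\Bigr)\le t\sum\ell_j+Ch.$$

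For a suitable $a$, these two arrays are within $h$ of $t$ times the first and last narrow placements. The triangle inequality now gives $c(tx,ty)\le t\ell+Ch$. ∎

**Theorem 3 (General Turnpike Theorem).** *Under the assumptions of Section 1.1, suppose that $q$ clusters suffice, and let $\theta=\theta_q$.*

*(a) For all $b$, $\;N(b)-C\le c^*(b)\le N(b)+C(1+\|b\|)^\theta$.*

*(b) For each integer $L\ge1$ there is a finite list of patterns, each translating $\mathscr O$ at cost at most $CL$, with the following property. For every $b$, one can reach $\mathscr D+b$ by repeating at most $m$ of them and then making one maneuver of cost at most $CL$, at a total cost of at most*

$$c^*(b)+C\left(1+\frac{\|b\|}{L}\right)L^\theta.$$

**Proof.** Apply Claim 3, with $t=1/2$, to a nearly optimal trajectory from $\mathscr O$ to $\mathscr D+2b$ with at most $q$ clusters. This gives

$$f(b)\le\tfrac12f(2b)+C(1+\|b\|)^\theta.$$

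As in Burago (1992), we iterate the inequality:

$$f(b)-2^{-n}f(2^nb)\le C\sum_{i\ge0}2^{-i}(1+2^i\|b\|)^\theta\le C'(1+\|b\|)^\theta.$$

Letting $n\to\infty$ and using $N\le f$ proves (a).

For (b), list an optimal trajectory from $\mathscr O$ to $\mathscr O+v$ for each $v\in\mathbf Z^m$ with $\|v\|\le L$. Consider

$$u^*=\min\Bigl\{\sum_v f(v)x_v:\ \sum_v x_vv=b,\ x\ge0\Bigr\}.\tag{5}$$

Put $k=\max(1,\lceil\|b\|/L\rceil)$. Then $b/k$ is a convex combination of listed vectors within distance 1 of it. By (a), each of these has $f(v)\le N(b/k)+CL^\theta$. Therefore $u^*\le N(b)+CkL^\theta$.

Take a basic optimal solution of (5), and repeat pattern $v$ exactly $\lfloor x_v\rfloor$ times. The remaining displacement $r=\sum(x_v-\lfloor x_v\rfloor)v$ has norm at most $mL$, and

$$f(r)\le N(r)+CL^\theta\le\sum(x_v-\lfloor x_v\rfloor)f(v)+CL^\theta.$$

Finishing optimally gives a total cost of at most $u^*+CL^\theta$. Since $N(b)\le c^*(b)+C$, part (b) follows. ∎

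### 2.3. Examples

**Theorem 4 (Sharpness).** *Let $p=m=3$, or let $p\ge3$ and $m\ge22$. There are rules satisfying the assumptions of Section 1.1, placements $\mathscr O=\mathscr D$, and a vector $b$ such that*

$$c^*(db)-N(db)=\Theta\bigl(d^{\,1-1/(p-1)}\bigr)\qquad(d\to\infty).$$

*For these rules, any family of turnpike trajectories costs at least $c^*(db)+\eta d$ for some $\eta>0$ and all large $d$.*

**Proof.** The upper bound comes from Theorem 3. We give the two constructions and then prove the last assertion.

In both constructions, moves that put two pieces on one point are forbidden, and all other unit shifts of a single piece are allowed. This gives brute force ability. At bounded cost, we can make the first coordinates of the starting placement distinct, and the second coordinates of the target distinct. The pieces then correct every coordinate but the first without meeting, and finally correct the first. The other assumptions will be evident.

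**Three pieces in $\mathbf Z^3$.** Read indices modulo 3, and give each piece a state in $\{1,2,3\}$. There are two kinds of cheap move.

- Piece $k$ may move by the unit vector $\mathbf e_k$ at cost 1.
- If pieces $k+1$ and $k+2$ are at distance 1 and both in state $k$, they may move together by $3\mathbf e_k-\mathbf e_{k+1}-\mathbf e_{k+2}$ at cost 2. Call this a *$k$-move*.

A shift or change of state of one piece is *expensive*. It costs 2 plus the change in that piece's coordinate sum. Let $b=(1,1,1)$. A trajectory from $\mathscr O$ to $\mathscr O+db$ with $e$ expensive moves costs exactly $9d+2e$.

Let $a_k$ be the $k$th coordinate of $x_{k+1}-x_{k+2}$. Cheap moves of one piece change no $a_k$. A $k$-move requires $|a_k|\le1$ and transfers one unit from $a_{k+1}$ to $a_{k+2}$. Thus $a_1+a_2+a_3=O(1+e)$ throughout.

Divide the sequence of pair moves into maximal runs with the same $k$. Consecutive runs are separated by a change of state, so there are at most $e+1$ runs. At either end of a run, $|a_k|\le1$. A second $a_i$ is $O(1+e)$ there, because of the neighboring run or the end of the trajectory. Hence all three are $O(1+e)$, and the run has $O(1+e)$ moves. The third coordinate of piece 1 changes only through pair moves and expensive moves. Therefore $d=O((1+e)^2)$.

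Conversely, put pieces 1 and 2 together, with piece 3 displaced from them by $-h\mathbf e_1$. Make $h$ 3-moves, then move piece 2 by $h\mathbf e_2$ and piece 3 by $3h\mathbf e_3$. This reproduces the arrangement with the indices advanced by one. Three such stages translate it by $2hb$. They need $O(1)$ expensive moves to change states and avoid collisions. Entering and leaving the arrangement needs $O(h)$. Taking $h=\lceil\sqrt d\,\rceil$ gives $c^*(db)=9d+\Theta(\sqrt d)$.

**The rules for $p$ pieces.** We nest this mechanism, so that operating one level forces the level below it to be dismantled. No states are needed.

Single out a *lane* coordinate $z$ and a *clock* coordinate $\tau$, and call the others *working* coordinates. Name twenty working coordinates by a letter from $\{\alpha,\beta,\gamma,\delta\}$ and a residue modulo 5. For $3\le j\le p$, introduce four *links* of level $j$:

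- $\alpha_j$ and $\delta_j$ join pieces $j-2$ and $j$;
- $\beta_j$ joins pieces $j-1$ and $j$;
- $\gamma_j$ joins pieces $j-2$ and $j-1$.

A further link $\delta_{p+1}$ joins piece $p-1$ to the fixed point $0$. The *coordinate* of a link is given by its letter and its level modulo 5. Its *value*, denoted by the same symbol as the link, is the position of its first end minus that of its second in this coordinate.

The *teams* are the singletons, the pairs $\{j-2,j\}$ and $\{j-1,j\}$, and the sets $[j]=\{1,\dots,j\}$. A *boundary link* of a team has exactly one end in it. The boundary links of a team lie in at most five consecutive levels, so their coordinates are distinct. Translating a team in the coordinate of one boundary link therefore changes that link alone.

A team is *gathered* if its pieces agree in every coordinate except $z$, and $z_i-z_{i'}=2(i-i')$ within it. All links inside a gathered team are zero. The pair $\{1,2\}$ is *tight* if its pieces agree except in $z$, and $z_2-z_1=1$.

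A *cheap* move translates a team, advances its clocks by 1, leaves its lanes unchanged, and costs the size of the team. The team must be gathered, except in move $T_2$. The working part of the translation is as follows, for $3\le j\le p$.

| Move | Team | Working part |
|---|---|---|
| neutral | any | zero, or $\pm1$ in one coordinate used by no boundary link |
| $T_2$ | $\{1,2\}$, tight | raise $\delta_3$ by 1 |
| $T_j$ | $[j-1]$ | lower $\alpha_j$ and $\delta_j$ by 1; raise $\beta_j$ and $\delta_{j+1}$ by 1 |
| $U_j$ | $\{j-2,j\}$ | lower $\beta_j$ by 1; raise $\gamma_j$ by 1 |
| $V_j$ | $\{j-1,j\}$ | lower $\gamma_j$ by 1; raise $\alpha_j$ by 1 |

The only other moves are *shifts* of one piece by a signed unit vector, at cost 2 plus the change in its clock. A shift changes at most one link.

Let $\mathscr O$ put piece $i$ at $z=2i$, with all other coordinates zero. Let $b$ have entry 1 in the coordinate of $\delta_{p+1}$, a large integer $K$ in the clock coordinate, and zeros elsewhere. A trajectory from $\mathscr O$ to $\mathscr O+db$ with $e$ shifts costs exactly $pKd+2e$.

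**Many shifts are necessary.** For $j\ge3$, a *$j$-round* is a time interval at both ends of which the four links of level $j$ vanish. A *2-round* is one at both ends of which $z_2-z_1=2$. Let $n_j(I)$ count the $T_j$ moves in an interval $I$, and let $e(I)$ count its shifts. We show that

$$n_j(I)^{\theta_j}\le C\,e(I)\qquad\text{for every $j$-round $I$ with }n_j(I)\ge1.\tag{6}$$

For $j=2$ this holds because making the pair tight requires a shift.

Let $j\ge3$ and $e=e(I)$. Cheap moves preserve $\alpha_j+\beta_j+\gamma_j$, so this sum has absolute value at most $e$ throughout $I$.

Deleting the $U_j$ moves cuts $I$ into intervals $J$, at both ends of which $\alpha_j=\delta_j=0$. Suppose that $J$ contains a $T_j$ move. Consider the moment just before its first move of type $T_j$ or $V_j$, and the moment just after its last. At both moments $|\alpha_j|\le e$, and one of $\beta_j,\gamma_j$ is zero. Hence $|\beta_j|\le2e$ at both.

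Between these moments only $T_j$ moves and shifts change $\beta_j$, so $n_j(J)\le5e$. Since $\delta_j$ vanishes at both ends of $J$, every $J$ has $n_{j-1}(J)\le6e$. It follows that $|\delta_j|\le7e$ throughout $I$.

Now delete the $T_j$ moves instead, cutting $I$ into intervals $I_0,\dots,I_k$. In each of them only $T_{j-1}$ moves and shifts change $\delta_j$, so $n_{j-1}(I_s)\le15e$. For $0<s<k$, the team $[j-1]$ is gathered at both ends of $I_s$, which is therefore a $(j-1)$-round. By induction,

$$n_{j-1}(I_s)\le C(15e)^{1-\theta_{j-1}}\,e(I_s)\qquad(0<s<k).$$

Sum these bounds, and recall that $\delta_j$ vanishes at both ends of $I$. Since $e$ is an integer,

$$n_j(I)\le e+n_{j-1}(I)\le31e+Ce^{2-\theta_{j-1}}\le C'e^{1/\theta_j}.$$

This proves (6). The whole trajectory is a $p$-round and raises $\delta_{p+1}$ by $d$. Thus $d\le e+n_p\le Ce^{1/\theta_p}$, and $e=\Omega(d^{\theta_p})$.

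**Few shifts are sufficient.** We must still show that $N(b)=pK$. Keep the clocks equal by letting every other piece make a neutral move with zero working part after each cheap move described below. The lanes will remain distinct, so there are no collisions.

Let $A$ and $B$ be disjoint gathered teams whose union is a team. Suppose that both have a boundary link in some working coordinate. It must be the same link, joining $A$ to $B$, since otherwise $A\cup B$ would have two boundary links in that coordinate. In every other working coordinate, one of the teams can move neutrally.

Neutral moves therefore *align* $A$ and $B$ in all working coordinates except those of nonzero links between them. In particular, a team whose internal links vanish can be gathered by adding one piece at a time. The number of moves is at most a constant times its diameter.

Fix an integer $k\ge1$. We define procedures $P_j$, for $2\le j\le p$, that move only the pieces of $[j]$, apart from clocks. Each begins and ends with $[j]$ gathered, raises $\delta_{j+1}$ by $k^{j-1}$, and has no net effect on other links.

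In $P_2$, shift piece 2 to make the pair tight, make $k$ moves $T_2$, and shift it back.

For $j\ge3$, put $h=k^{j-2}$. Use $h$ shifts of piece $j$ to make $\alpha_j=h$. Then perform the following steps $k$ times.

1. Run $P_{j-1}$, making $\delta_j=h$.
2. Make $h$ moves $T_j$. Now $\alpha_j=\delta_j=0$ and $\beta_j=h$.
3. Gather $\{j-2,j\}$ and make $h$ moves $U_j$. Now $\beta_j=0$ and $\gamma_j=h$.
4. Gather $\{j-1,j\}$ and make $h$ moves $V_j$. Now $\gamma_j=0$ and $\alpha_j=h$.
5. Gather $[j-1]$ and align it with piece $j$.

Finally, use $h$ shifts of piece $j$ to restore $\alpha_j=0$. Each gathering is possible because the internal links of its team are then zero. In step 4 these include $\gamma_{j+1}$, if it exists, which has not changed.

Every pass through the five steps begins with $[j]$ of diameter $O(h)$. By induction it therefore takes $O(h)$ moves, and $P_j$ takes $O(k^{j-1})$. Its number of shifts satisfies $e_2=2$ and $e_j=2k^{j-2}+ke_{j-1}$, so $e_j=2(j-1)k^{j-2}$.

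Take $d=k^{p-1}$. After $P_p$, the gathered team $[p]$ uses $O(d)$ neutral moves to return all working coordinates, except that of $\delta_{p+1}$, to zero. Choose $K$, independently of $k$, so that the clocks now read at most $Kd$. Then advance them to $Kd$. The cost is $pKd+4(p-1)d^{\theta_p}$. Hence $N(b)=pK$, and the required lower bound follows.

**Fixed lists of patterns.** In either example, suppose that turnpike trajectories cost $N(db)+o(d)$ along some sequence of values of $d$. Pass to a subsequence on which the same patterns occur in the same order, and on which the repetition counts, divided by $d$, converge to $x_1,\dots,x_n$.

In the rescaled limit, each group occupies one point at the start of its leg, all pieces end at $b$, and the total cost is $N(b)$. For arbitrary $d$, repeat the $i$th pattern $\lfloor dx_i\rfloor$ times, omitting patterns of zero progress. Join the legs by bounded maneuvers. A standing piece obstructs only boundedly many repetitions of a leg, and these can be bridged by brute force. This gives $c^*(db)\le N(db)+O(1)$, a contradiction. ∎

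## 3. IMPLEMENTATION

Theorem 3 gives a procedure that needs no connectivity argument for the game at hand. Fix the rules, with $p\ge2$. The costs $f(v)$ for $\|v\|\le L$, and the final maneuver, come from shortest path computations on $O(L^{mp})$ placements. Program (5) has only $m$ rows. Taking $L$ of order $\varepsilon^{-(p-1)}$ yields a trajectory within a factor $1+\varepsilon$ of the optimum whenever $\|b\|\ge L$. Its description by patterns and repetition counts is found in time polynomial in $1/\varepsilon$ and $\log\|b\|$.

## 4. RESEARCH DIRECTIONS

- What is the right exponent in the plane? Theorem 3 applies there, but we have no planar example in which $c^*-N$ is unbounded. We have not tried to minimize the dimension 22.
- If optimal trajectories need only two clusters, can the constant in Theorem 2 be made zero, as it can on the line? Our use of Dickson's lemma also leaves the size of the pattern list unquantified.
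- Do the results hold when brute force is available only in forward directions, as in Benjamin's Theorem 3?
- How many clusters suffice for the jumping game, in an arbitrary direction?
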